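# The Sign of a Variable Step Size as a Convergence Certificate for Inertial Subgradient Extragradient Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial subgradient extragradient scheme of Abubakar, Kumam, Rehman and Ibrahim updates its step size by a quotient whose numerator is a difference of squares, so the step size can become negative. We ask what its sign reveals. The numerator turns out to be the guaranteed decrease of the squared distance to a solution. For a solvable problem and inertial parameters bounded away from one, we prove that every run with positive step sizes converges weakly to a solution in two settings without Lipschitz or growth conditions: continuous pseudomonotone operators in finite dimensions, and monotone operators on a Hilbert space that are uniformly continuous on bounded sets. A variant that discards a step when the sign test fails always converges in these settings. Counterexamples show that, in the second setting, monotonicity cannot be replaced by pseudomonotonicity, nor uniform continuity by local Lipschitz continuity. In contrast, every always-positive rule that uses only data from completed iterations diverges on some smooth monotone problem on the real line.

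**Keywords:** variational inequality problem; subgradient extragradient method; self-adaptive step size; non-Lipschitz operator; pseudomonotone operator

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $\mathbb E$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $\mathbb A:\mathbb H\to\mathbb H$. We study the Variational Inequality (VI) problem of finding $\breve u\in\mathbb E$ with

$$\langle \mathbb A\breve u,u-\breve u\rangle\ge0\qquad\forall\,u\in\mathbb E.\tag{1}$$

Its solution set is denoted by $\Gamma$.

The inertial scheme of Abubakar et al. [1] computes

$$\begin{cases}t_n=u_n+\varrho_n(u_n-u_{n-1}),\\ s_n=P_{\mathbb E}(t_n-\lambda_n\mathbb At_n),\\ T_n=\{u\in\mathbb H:\langle t_n-\lambda_n\mathbb At_n-s_n,u-s_n\rangle\le0\},\\ z_n=P_{T_n}(t_n-\lambda_n\mathbb As_n),\end{cases}\tag{2}$$

and sets $u_{n+1}=z_n$. With

$$a_n=\|t_n-s_n\|,\qquad b_n=\|z_n-s_n\|,\qquad c_n=\langle\mathbb At_n-\mathbb As_n,z_n-s_n\rangle,$$

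its next step size is

$$\hat\lambda_n=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu(a_n^2-b_n^2)}{2c_n}\right\},&c_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3}$$

Without inertia and with a fixed step size, Equation (2) is the method of Censor et al. [2]. Yang et al. [3] use Equation (3) with $a_n^2+b_n^2$ in the numerator and $\mu<1$. Their step sizes are always positive, and their convergence theorem assumes Lipschitz continuity. The minus sign in [1] may be a misprint, since the lower bound claimed in Lemma 7 of [1] is the one for the sum rule. For Equation (3) that bound is false.

Non-Lipschitz operators are usually handled by a line search that restarts at every iteration. This covers continuous operators in finite dimensions [4] and operators that are uniformly continuous on bounded sets in Hilbert spaces [5,6]. Methods without a line search are available under local Lipschitz continuity [7,8] or generalized smoothness [9].

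We ask the following question: *if the step sizes produced by Equation (3) stay positive, must the iterates converge weakly to a solution?* For $\Gamma\ne\emptyset$, any $\mu>0$, and the inertial rule of [1] with cap $\varrho<1$, the answer is given in Table 1.

**Table 1.** Do positive step sizes imply convergence? The counterexamples use $\varrho=0$.

| Operator | Lipschitz on bounded sets | Uniformly continuous on bounded sets | Continuous |
|---|---|---|---|
| Pseudomonotone, $\dim\mathbb H<\infty$ | Yes | Yes | Yes (Theorem 2) |
| Monotone | Yes | Yes (Theorem 3) | No (Example 1) |
| Pseudomonotone, sequentially weakly continuous | Yes (Theorem 2) | No (Example 2) | No |

Each "Yes" becomes unconditional if a step with $\hat\lambda_n\le0$ is discarded (Algorithm 2). Some such provision is necessary: Theorem 4 shows that the sum rule, like every always-positive rule based on completed iterations, diverges for a smooth increasing function on $\mathbb R$. We also find the exact threshold for positivity (Theorem 1) and characterize the difference of squares among the numerators $\alpha a_n^2+\beta b_n^2$ (Corollary 2).

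The main result is Theorem 3. There the step sizes are never reset and may tend to zero, and the residual is known to vanish only along a subsequence. In infinite dimensions this identifies only one weak cluster point, so the usual argument is insufficient. We instead compare the run with a time shift of itself.

Several ingredients come from earlier work. Discarding a step and reducing the step size is a form of backtracking, as in Khobotov [10] and Marcotte [11]. Lemma 5 identifies Equation (2) as a hybrid proximal extragradient step of Solodov and Svaiter [12], with relative error $b_n/a_n$. Time shifts and asymptotic regularity are classical tools for contraction semigroups [13], and the weights that remove the inertia are those of Attouch and Cabot [14].

Section 2 collects the tools, Section 3 contains the convergence analysis, and Section 4 gives the comparison with other rules and the counterexamples.

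## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[r]_+=\max\{r,0\}$. For $s\in\mathbb E$, the normal cone is

$$N_{\mathbb E}(s)=\{\nu:\langle\nu,x-s\rangle\le0\ \ \forall x\in\mathbb E\}.$$

For a nonempty closed convex set $C$, we have $x-P_Cx\in N_C(P_Cx)$ and [15]

$$\|P_Cx-P_Cy\|^2\le\langle P_Cx-P_Cy,x-y\rangle.\tag{4}$$

**Definition 1.** *The operator $\mathbb A$ is*

1. *monotone if $\langle\mathbb Au-\mathbb Av,u-v\rangle\ge0$ for all $u,v\in\mathbb H$;*
2. *pseudomonotone if $\langle\mathbb Au,v-u\rangle\ge0$ implies $\langle\mathbb Av,v-u\rangle\ge0$ for all $u,v\in\mathbb H$;*
3. *sequentially weakly continuous if $u_j\rightharpoonup u$ implies $\mathbb Au_j\rightharpoonup\mathbb Au$.*

An operator that is uniformly continuous on bounded sets is bounded on bounded sets. In finite dimensions every continuous operator has both properties.

**Lemma 1** (Minty; see [15]). *If $\mathbb A$ is continuous, $q\in\mathbb E$, and $\langle\mathbb Ax,x-q\rangle\ge0$ for all $x\in\mathbb E$, then $q\in\Gamma$.*

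**Lemma 2** ([16]). *Let $\phi_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $0\le\varrho_n\le\varrho<1$. If $\phi_{n+1}\le\phi_n+\varrho_n(\phi_n-\phi_{n-1})+\delta_n$, then $\sum[\phi_n-\phi_{n-1}]_+<\infty$ and $\lim\phi_n$ exists.*

**Lemma 3** (Opial; see [15]). *Let $\Gamma\neq\emptyset$. If $\lim\|u_n-p\|$ exists for each $p\in\Gamma$ and all weak sequential cluster points of $\{u_n\}$ lie in $\Gamma$, then $\{u_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 4** (Wiener; see [17]). *If $\nu$ is a finite complex measure on $\mathbb R$ without atoms, then*

$$\lim_{T\to\infty}\frac1T\int_0^T\Big|\int e^{-i\tau\xi}\,d\nu(\xi)\Big|^2d\tau=0.$$

## 3. The Difference-of-Squares Scheme for the Variational Inequality Problem

**Assumption 1.**

*A1. The solution set $\Gamma$ is nonempty.*

*A2. $\mathbb A$ is pseudomonotone and uniformly continuous on bounded sets.*

We write $d_n=\|u_n-u_{n-1}\|$. The first algorithm is that of [1], with $\varrho<1$, with $\mu>0$ arbitrary, and without the stopping test.

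---

**Algorithm 1** Difference-of-squares scheme.

**Initialization:** Choose $u_0,u_1\in\mathbb H$, $\mu>0$, $\varrho\in[0,1)$ and $\lambda_1>0$.

**Step 1.** Set $\varrho_n=\min\{\varrho,1/(n^2d_n^2)\}$, with $\varrho_n=\varrho$ if $d_n=0$.

**Step 2.** Compute $t_n,s_n,z_n$ and $\hat\lambda_n$ from Equations (2) and (3).

**Step 3.** Set $u_{n+1}=z_n$ and $\lambda_{n+1}=\hat\lambda_n$. Increase $n$ and return to Step 1.

---

**Algorithm 2** Difference-of-squares scheme with a sign test.

Proceed as in Algorithm 1, but in Step 3 set

$$u_{n+1}=\begin{cases}z_n,&\hat\lambda_n>0,\\ t_n,&\hat\lambda_n\le0,\end{cases}\qquad\lambda_{n+1}=\max\{\hat\lambda_n,\lambda_n/2\}.$$

---

A run of either algorithm is *positive* if $\lambda_n>0$ for all $n$. Every run of Algorithm 2 is positive. In a positive run, $\{\lambda_n\}$ is nonincreasing, and we call $n$ *accepted* if $\hat\lambda_n>0$ and *rejected* otherwise.

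**Lemma 5.** *For any operator $\mathbb A$ and any real $\lambda_n$, the points in Equation (2) satisfy*

$$t_n-z_n\in\lambda_n\mathbb As_n+N_{\mathbb E}(s_n),\tag{5}$$

$$\|z_n-x\|^2\le\|t_n-x\|^2-(a_n^2-b_n^2)-2\lambda_n\langle\mathbb As_n,s_n-x\rangle\quad\forall x\in\mathbb E,\tag{6}$$

$$b_n^2\le\lambda_nc_n\le\lambda_n^2\|\mathbb At_n-\mathbb As_n\|^2.\tag{7}$$

**Proof.** The vector $\nu_n=t_n-\lambda_n\mathbb At_n-s_n$ lies in $N_{\mathbb E}(s_n)$. Projection onto $T_n$ subtracts a nonnegative multiple of $\nu_n$, which gives Equation (5). Expanding both squared norms about $s_n$ yields

$$\|z_n-x\|^2=\|t_n-x\|^2-(a_n^2-b_n^2)-2\langle t_n-z_n,s_n-x\rangle,$$

so Equation (6) follows from Equation (5).

Finally, $s_n=P_{T_n}(t_n-\lambda_n\mathbb At_n)$. By Equation (4),

$$b_n^2\le\lambda_nc_n\le|\lambda_n|\,\|\mathbb At_n-\mathbb As_n\|\,b_n,$$

which implies Equation (7). □

**Remark 1.** *If $\mathbb A$ is pseudomonotone, $\lambda_n>0$ and $p\in\Gamma$, then Equation (6) gives*

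$$\|z_n-p\|^2\le\|t_n-p\|^2-(a_n^2-b_n^2).\tag{8}$$

*Equality holds when $\mathbb E=\mathbb H$ and $\mathbb A$ is linear and skew. Thus the difference of squares is exactly the decrease that can be guaranteed.*

Put $K=\sqrt{(2+\mu)/\mu}$.

**Lemma 6.** *Let $\lambda_n>0$.*

*(i) If $\hat\lambda_n>0$, then $b_n\le a_n$. If $\hat\lambda_n\le0$, then $a_n\le b_n$.*

*(ii) If $\hat\lambda_n\ge\lambda_n/2$, then $a_n^2\le(1+\mu)(a_n^2-b_n^2)$.*

*(iii) If $\hat\lambda_n<\lambda_n$, then $a_n<K\lambda_n\|\mathbb At_n-\mathbb As_n\|$.*

**Proof.** If $c_n\le0$, then $\hat\lambda_n=\lambda_n$ and $b_n=0$ by Equation (7), so all claims hold. Let $c_n>0$. Claim (i) follows from Equation (3). In (ii) we have $\mu(a_n^2-b_n^2)\ge\lambda_nc_n\ge b_n^2$. In (iii) we have $\mu a_n^2<\mu b_n^2+2\lambda_nc_n$, and Equation (7) applies. □

We first determine when Algorithm 1 is guaranteed to be positive.

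**Theorem 1.** *Consider Algorithm 1, and let $L>0$.*

*(i) If $\mathbb A$ is $L$-Lipschitz and $\lambda_1L<1$, then for all $n$*

$$\lambda_n\ge\min\left\{\lambda_1,\frac{\mu(1-\lambda_1^2L^2)}{2\lambda_1L^2}\right\}>0,\tag{9}$$

*and this bound is attained.*

*(ii) If $\lambda_m\le0$, then $\lambda_n=\lambda_m$ for all $n\ge m$.*

*(iii) If $\lambda_1L\ge1$, then for $\mathbb E=\mathbb H=\mathbb R$, $\mathbb Au=Lu$ and $u_0=u_1=1$, we have $\lambda_2\le0$ and $u_n\ge1$ for all $n$, although $\Gamma=\{0\}$.*

**Proof.** Suppose that $0<\lambda_n\le\lambda_1<1/L$ and $c_n>0$. By Equation (7), the quotient in Equation (3) is at least $\mu(1-\lambda_n^2L^2)/(2\lambda_nL^2)$. This expression decreases in $\lambda_n$, so Equation (9) follows by induction. For the problem in (iii) and any $\lambda_1>0$, the step size $\lambda_2$ equals the minimum in Equation (9). This proves (i).

If $\lambda_n\le0$, then Equation (7) gives $c_n\le0$; when $\lambda_n=0$, this follows from $b_n=0$. This proves (ii).

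In (iii), therefore, $\lambda_nL\notin(0,1)$ for every $n$. Since $u_{n+1}=(1-\lambda_nL+\lambda_n^2L^2)t_n$, induction gives $u_{n+1}\ge t_n\ge u_n\geq1$. □

**Lemma 7.** *Under Assumption 1, every positive run has the following properties.*

*(i) The limit $\lim\|u_n-p\|$ exists for each $p\in\Gamma$, and $\{t_n\},\{s_n\},\{\mathbb At_n\},\{\mathbb As_n\}$ are bounded.*

*(ii) $\|t_n-u_n\|\le1/n$ and $\sum a_n^2<\infty$.*

*(iii) The vectors*

$$\omega_n=\frac{t_n-s_n}{\lambda_n}+\mathbb As_n-\mathbb At_n\in\mathbb As_n+N_{\mathbb E}(s_n)\tag{10}$$

*satisfy $\liminf\|\omega_n\|=0$.*

*(iv) If $\mathbb A$ is Lipschitz on bounded sets, then $\inf\lambda_n>0$ and $\omega_n\to0$.*

**Proof.** (i) Let $g_n=a_n^2-b_n^2\ge0$ for accepted $n$, and let $g_n=0$ otherwise. Put $\phi_n=\|u_n-p\|^2$. We have

$$\|t_n-p\|^2=\phi_n+\varrho_n(\phi_n-\phi_{n-1})+\varrho_n(1+\varrho_n)d_n^2.$$

Hence Equation (8) and Step 1 give

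$$\phi_{n+1}+g_n\le\phi_n+\varrho_n(\phi_n-\phi_{n-1})+2/n^2.$$

By Lemma 2, $\phi_n$ converges, and summation gives $\sum g_n<\infty$. Boundedness of $t_n$, $\mathbb At_n$, $s_n$ and $\mathbb As_n$ follows in this order.

(ii) Step 1 gives $\varrho_nd_n\le1/n$. Let $I=\{n:\lambda_{n+1}\le\lambda_n/2\}$. This set contains every rejected index, and

$$\sum_{n\in I}\lambda_n\le2\lambda_1.\tag{11}$$

Lemma 6(iii) and part (i) now give $\sum_{n\in I}a_n<\infty$. For $n\notin I$, Lemma 6(ii) gives $a_n^2\le(1+\mu)g_n$.

(iii) The inclusion holds because $\omega_n=\mathbb As_n+\nu_n/\lambda_n$. By (ii) and uniform continuity, $\|\mathbb At_n-\mathbb As_n\|\to0$. If $\inf\lambda_n>0$, then $\omega_n\to0$. Otherwise $\hat\lambda_n<\lambda_n$ infinitely often, and $a_n/\lambda_n\to0$ along these indices by Lemma 6(iii).

(iv) Let $L>0$ be a Lipschitz constant on a ball containing all $t_n$ and $s_n$. By Lemma 6(iii), the step size cannot decrease once $\lambda_n\le1/(KL)$. Thus $\inf\lambda_n>0$, and $\omega_n\to0$ as above. □

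**Theorem 2.** *Let Assumption 1 hold, together with one of the following conditions:*

*(a) $\dim\mathbb H<\infty$;*

*(b) $\mathbb A$ is Lipschitz on bounded sets and sequentially weakly continuous on $\mathbb E$.*

*Then in every positive run of Algorithm 1, and in every run of Algorithm 2, $\{u_n\}$ converges weakly to a point of $\Gamma$.*

**Proof.** By Lemma 7, $u_n-s_n\to0$. Equation (10) gives

$$\langle\mathbb As_n,x-s_n\rangle\ge-\|\omega_n\|\,\|x-s_n\|\qquad\forall x\in\mathbb E.\tag{12}$$

(a) Choose a subsequence with $\omega_n\to0$ and $s_n\to q$. Then $q\in\Gamma$ by Equation (12). Since $\lim\|u_n-q\|$ exists, it is zero.

(b) Here $\omega_n\to0$, and we use the standard argument of [18]. Let $s_n\rightharpoonup q\in\mathbb E$ along a subsequence. If $\mathbb Aq=0$, then $q\in\Gamma$. Otherwise $\liminf\|\mathbb As_n\|>0$ along this subsequence, and for $x\in\mathbb E$,

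$$y_n=x+\|\omega_n\|\,\|x-s_n\|\frac{\mathbb As_n}{\|\mathbb As_n\|^2}\longrightarrow x.$$

Equation (12) gives $\langle\mathbb As_n,y_n-s_n\rangle\ge0$, and hence $\langle\mathbb Ay_n,y_n-s_n\rangle\ge0$. In the limit, $\langle\mathbb Ax,x-q\rangle\ge0$. Lemmas 1 and 3 finish the proof. □

Theorems 1 and 2 give the exact range of validity of the weak convergence theorem of [1] for $\varrho<1$.

**Corollary 1.** *Fix $\mu,\lambda_1,L>0$ and $\varrho\in[0,1)$. Algorithm 1 converges weakly to a solution, from all starting points and for every solvable problem with a pseudomonotone, sequentially weakly continuous, $L$-Lipschitz operator, if and only if $\lambda_1L<1$.*

**Remark 2.** *Let $\mathbb A$ be $L$-Lipschitz. Algorithm 2 can reject a step only when $\lambda_nL\ge1$, so it rejects at most $[1+\log_2(\lambda_1L)]_+$ steps. By Lemma 6(iii), its step sizes are at least $\min\{\lambda_1,1/(2KL)\}$.*

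### Weak Convergence Analysis for Monotone Operators

We first show that the displacement is of the order of the step size, up to a summable error.

**Lemma 8.** *Under Assumption 1, for every positive run there is $C>0$ such that $\eta_n=[d_n-C\lambda_n]_+$ is summable.*

**Proof.** Let $M>0$ bound $\|\mathbb At_n\|$ and $\|\mathbb As_n\|$. For both accepted and rejected $n$, Lemma 6(i) and Equation (7) give

$$\|u_{n+1}-s_n\|\le b_n\le2M\lambda_n.$$

For $n\ge2$, since $s_{n-1}\in\mathbb E$,

$$\|s_n-s_{n-1}\|\le\|t_n-\lambda_n\mathbb At_n-s_{n-1}\|\le\varrho d_n+3M\lambda_{n-1}.$$

Therefore $d_{n+1}\le\varrho d_n+7M\lambda_{n-1}$. With $C=7M/(1-\varrho)$, this yields

$$\eta_{n+1}\le\varrho\eta_n+C(\lambda_{n-1}-\lambda_{n+1}).$$

The last terms are nonnegative and summable, and $\varrho<1$. □

**Theorem 3.** *Let $\mathbb A$ be monotone and uniformly continuous on bounded sets, and let $\Gamma\ne\emptyset$. Then in every positive run of Algorithm 1, and in every run of Algorithm 2, $\{u_n\}$ converges weakly to a point of $\Gamma$.*

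**Proof.** If $\sum\lambda_n<\infty$, then $\sum d_n<\infty$ by Lemma 8. So $u_n$ converges strongly, and its limit lies in $\Gamma$ by Lemma 7(iii) and Equation (12).

Assume from now on that $\sum\lambda_n=\infty$. Let $\mathbb M=\mathbb A+N_{\mathbb E}$, which is a monotone set-valued operator. To remove the inertia, put

$$\gamma_n=\sum_{j\ge n}\varrho_n\varrho_{n+1}\cdots\varrho_j,\qquad x_n=u_n+\gamma_n(u_n-u_{n-1}).$$

Then $\gamma_n=\varrho_n(1+\gamma_{n+1})$ and $1\le1+\gamma_{n+1}\le1/(1-\varrho)$. It follows that

$$\|x_n-u_n\|\le\frac1{(1-\varrho)n},\qquad x_{n+1}=x_n-(1+\gamma_{n+1})(t_n-u_{n+1}).$$

We have $\|t_n-u_{n+1}\|\le2a_n$ for all $n$. By Lemma 7(ii), the numbers

$$e_n=\|x_n-s_n\|+\|x_{n+1}-x_n\|$$

are therefore square summable.

For accepted $n$, let $h_n=(1+\gamma_{n+1})\lambda_n$ and $v_n=(t_n-z_n)/\lambda_n$. Then $x_{n+1}=x_n-h_nv_n$, and $v_n\in\mathbb Ms_n$ by Equation (5). For rejected $n$, we have $x_{n+1}=x_n$ and set $h_n=0$. By Equation (11), $\tau_n=\sum_{j<n}h_j\to\infty$.

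For accepted $n$ and $\tau\in[\tau_n,\tau_{n+1})$, define

$$x(\tau)=x_n-(\tau-\tau_n)v_n,\qquad(s,v,e,\lambda)(\tau)=(s_n,v_n,e_n,\lambda_n).$$

The curve $x$ is bounded and locally Lipschitz, and $x(\tau_n)=x_n$ for every $n$. Almost everywhere,

$$x'=-v,\qquad v\in\mathbb Ms,\qquad\|x-s\|\le e.\tag{13}$$

Fix $T>0$, and write $f^*(\tau)=f(\tau+T)$ for any function $f$.

**Claim I:** *The function $(\|v\|+\|v^*\|)(e+e^*)$ is integrable on $[0,\infty)$.*

By Lemma 8,

$$\lambda_n\|v_n\|\le d_n+d_{n+1}\le2C\lambda_n+\eta_n+\eta_{n+1}.$$

Thus, with $\bar v=\min\{\|v\|,2C\}$, the function $\|v\|-\bar v$ is integrable. As $e$ is bounded, it suffices to treat $(\bar v+\bar v^*)(e+e^*)$. Young's inequality and $\lambda^*\le\lambda$ give

$$\begin{aligned}(\bar v+\bar v^*)(e+e^*)&\le\lambda\big(\bar v^2+(\bar v^*)^2\big)+\frac{e^2+(e^*)^2}{\lambda}\\&\le\lambda\bar v^2+(\lambda\bar v^2)^*+4C^2(\lambda-\lambda^*)+\frac{e^2}\lambda+\Big(\frac{e^2}\lambda\Big)^*.\end{aligned}$$

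Each term is integrable, because

$$\int_0^\infty\lambda\bar v^2\le\sum e_n^2,\qquad\int_0^\infty\frac{e^2}\lambda\le\frac{\sum e_n^2}{1-\varrho},\qquad\int_0^\infty(\lambda-\lambda^*)\le T\lambda_1.$$

**Claim II:** *The limit of $\|x(\tau+T)-x(\tau)\|$ as $\tau\to\infty$ exists.*

By Equation (13) and $\langle v^*-v,s^*-s\rangle\ge0$,

$$\frac12\frac d{d\tau}\|x^*-x\|^2=-\langle v^*-v,x^*-x\rangle\le(\|v\|+\|v^*\|)(e+e^*).$$

A nonnegative, locally Lipschitz function whose derivative has an integrable upper bound converges. The claim follows from Claim I.

**Claim III:** *This limit is zero.*

Let $\omega\in\mathbb My$. By Equation (13) and monotonicity,

$$\frac12\frac d{d\tau}\|x-y\|^2\le\|v\|e+\langle\omega,y-s\rangle.$$

Hence

$$\|x(\tau+T)-y\|^2\le\|x(\tau)-y\|^2+2\int_\tau^{\tau+T}\langle\omega,y-s(r)\rangle\,dr+\varepsilon(\tau),\tag{14}$$

where $\varepsilon(\tau)=2\int_\tau^\infty\|v\|e\to0$ does not depend on $(y,\omega)$.

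Take $\tau=\tau_n$, $y=s_n$ and $\omega=\omega_n$ along a subsequence with $\omega_n\to0$. The right side of Equation (14) tends to zero. Thus $x(\tau_n+T)-x(\tau_n)\to0$ along this subsequence, and Claim II gives Claim III.

**Claim IV:** *Every weak cluster point $q$ of $\{u_n\}$ lies in $\Gamma$.*

Let $u_{n_k}\rightharpoonup q$. Then $q\in\mathbb E$ and $x(\tau_{n_k})\rightharpoonup q$. Claim III holds for every $T>0$, so $s(\tau_{n_k}+r)\rightharpoonup q$ for every $r\in[0,1]$.

Apply Equation (14) with $T=1$, $\tau=\tau_{n_k}$, $y\in\mathbb E$ and $\omega=\mathbb Ay$. The difference of the squared norms tends to zero by Claim III. Dominated convergence gives $\langle\mathbb Ay,y-q\rangle\ge0$, and so $q\in\Gamma$ by Lemma 1.

The theorem follows from Lemmas 7(i) and 3. □

## 4. Comparisons and Examples

In all constructions below, $\mathbb E=\mathbb H$. Then $T_n=\mathbb H$, and for $\lambda_n>0$,

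$$a_n=\lambda_n\|\mathbb At_n\|,\qquad b_n=\lambda_n\|\mathbb At_n-\mathbb As_n\|,\qquad\lambda_nc_n=b_n^2.$$

### 4.1. Comparison with Other Step Size Rules

Call a deterministic rule *lagged* if it computes $\lambda_{n+1}$ from the points and operator values of the first $n$ iterations. Equation (3) and the rule of [3] are lagged. A rule that first inspects $\mathbb At_{n+1}$ is not.

**Theorem 4.** *Consider Equation (2) with $u_{n+1}=z_n$, the inertial parameters of Step 1, and a lagged rule. Suppose that, for some $\kappa>1$, the rule returns $\lambda_{n+1}>0$ whenever $\lambda_j>0$ and $b_j=\kappa a_j>0$ for all $j\le n$.*

*Then, for each $\lambda_1>0$, there is a strictly increasing $C^\infty$ function $\mathbb A:\mathbb R\to\mathbb R$ with $\mathbb A0=0$ such that the run from $u_0=u_1=1$ has positive step sizes and $u_n\to+\infty$. In particular, this holds for every always-positive lagged rule.*

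**Proof.** Put $s_0=y_0=0$. Once $t_n$ and $\lambda_n>0$ are known, choose $y_n>y_{n-1}$ so large that

$$s_n=t_n-\lambda_ny_n\le s_{n-1}-1,\qquad(\kappa-1)\lambda_ny_n\ge1.$$

Prescribe $\mathbb At_n=y_n$ and $\mathbb As_n=-(\kappa-1)y_n$. Then $b_n=\kappa a_n>0$, so $\lambda_{n+1}>0$. Also $t_{n+1}\ge u_{n+1}\ge t_n+1$.

Together with $\mathbb A0=0$, the prescribed values increase strictly along the discrete set

$$\cdots<s_2<s_1<0<t_1<t_2<\cdots.$$

Any strictly increasing smooth interpolant produces this run. □

**Corollary 2.** *Replace $\mu(a_n^2-b_n^2)$ in Algorithm 1 by $\alpha a_n^2+\beta b_n^2$, where $\alpha,\beta\in\mathbb R$. The following two properties hold together if and only if $\alpha=-\beta>0$.*

*(P1) The run is positive whenever $\mathbb A$ is monotone and $L$-Lipschitz and $\lambda_1L<1$.*

*(P2) Every positive run converges to a solution whenever $\dim\mathbb H<\infty$, $\mathbb A$ is continuous and monotone, and $\Gamma\ne\emptyset$.*

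**Proof.** Sufficiency follows from Theorems 1 and 2. Conversely, (P1) applied to $\mathbb Au=Lu$ gives $\alpha+\beta\kappa^2>0$ for $0<\kappa<1$. By Theorem 4, (P2) forces $\alpha+\beta\kappa^2\le0$ for $\kappa>1$. Hence $\alpha+\beta=0$ and $\alpha>0$. □

### 4.2. The Hypotheses of Theorem 3

In both examples $\mu>0$ is arbitrary and $\varrho=0$, so $t_n=u_n$. We call $u_1,s_1,u_2,s_2,\dots$, in this order, the *evaluation points*. Complex spaces are regarded as real Hilbert spaces.

Put $\theta=\sqrt{\mu/(1+\mu)}$. By Equation (3),

$$\theta a_n\le b_n<a_n\quad\Longrightarrow\quad0<\hat\lambda_n\le\lambda_n/2,\tag{15}$$

and $\hat\lambda_n=\lambda_n/2$ when $b_n=\theta a_n>0$.

**Example 1.** *There are a monotone $C^\infty$ operator with $\Gamma\ne\emptyset$ and a positive run, common to both algorithms, that does not converge weakly and has no weak cluster point in $\Gamma$. In particular, local Lipschitz continuity does not suffice in Theorem 3.*

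**Proof.** Let $\mathbb H=\mathbb C\oplus L^2([0,1];\mathbb C)\oplus\ell^2$, with elements $u=(u',u'',u''')$. Let $\{\mathbf e_k\}$ be the standard basis of $\ell^2$. Put

$$\mathbb Bu=(iu',\,i\xi u''(\xi),\,0),\qquad u_1=(1,\mathbf 1,0),\qquad\lambda_1=\frac\theta{1000},\qquad\epsilon=\frac\theta{500}.$$

The operator $\mathbb B$ is skew and has norm one. We construct

$$\mathbb Au=\mathbb Bu+\sum_{k\ge1}\varphi_k(\langle u,g_k\rangle)g_k,\qquad g_k=(0,\epsilon w_k,\mathbf e_k).\tag{16}$$

Here $\|w_k\|=1$, and $\varphi_k$ is smooth, nondecreasing and zero on $(-\infty,\epsilon l_k]$, with $l_k\ge0.92$. We first define a sequence and then verify that it is the run for $\mathbb A$.

*Stages.* Stage $k$ uses the step size $\sigma=\sigma_k=2^{1-k}\lambda_1$ and has at most $9/\sigma$ steps. All its steps but the last are *free*:

$$s_n=(I-\sigma\mathbb B)u_n,\qquad u_{n+1}=(I-\sigma\mathbb B+\sigma^2\mathbb B^2)u_n.$$

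Since $K\sigma<1$, a free step keeps the step size, by Lemma 6(iii). In the last step, the operator value at $s_n$ is $\mathbb Bs_n+\kappa_kg_k$, where $\kappa_k>0$ is chosen by continuity to satisfy

$$\|\sigma\mathbb B^2u_n-\kappa_kg_k\|=\theta\|\mathbb Bu_n\|.$$

Then $b_n=\theta a_n$, and the step size is halved.

Let $\tau_n=\sum_{j<n}\lambda_j$ and $U_n=e^{\tau_n\mathbb B}u_n$. As long as $\|U_n-u_1\|\le0.06$, we have $0.94\le\|\mathbb Bu_n\|\le\|u_n\|\le1.5$. This gives $\kappa_k\ge\theta/4$ and $\kappa_k\|g_k\|\le3$. Moreover,

$$\|I-\sigma\mathbb B+\sigma^2\mathbb B^2-e^{-\sigma\mathbb B}\|\le\tfrac32\sigma^2.$$

So each step moves $U_n$ by at most $3\sigma^2$, and the last step moves it by at most a further $3\sigma$. The variation of $U_n$ in stage $k$ is thus at most $30\sigma_k$.

By induction, $\|U_n-u_1\|\le60\lambda_1\le0.06$ throughout, and $U_n$ converges to some $U_\infty$. Also,

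$$\|y-e^{-\tau_n\mathbb B}u_1\|\le0.062\qquad\text{for }y\in\{u_n,s_n\}.\tag{17}$$

*Choice of $w_k$, $l_k$ and the last step.* Suppose that stage $k$ starts at index $m$. Continue provisionally with free steps up to $N=m+\lceil8/\sigma\rceil$. The estimates above also cover these provisional steps. Set

$$R=\|u_N''\|\ge0.94,\qquad w_k=u_N''/R.$$

Since $|\int_0^1e^{i\tau\xi}d\xi|\le2/|\tau|$, Equation (17) gives

$$\langle y'',w_k\rangle\le\frac2{\tau_N-\tau_j}+0.2\qquad\text{for }y\in\{u_j,s_j\},\ j<N.\tag{18}$$

For $j\le m$ this is at most $0.45$, whereas the value at $u_N$ is $R$. So every level in $[R-20\sigma,R)$ is first exceeded during the provisional stage.

Since $\|u_{j+1}-s_j\|\le2\sigma^2$, the levels first exceeded at a point $u_{j+1}$ have total length at most $18\sigma$. Hence some level $l_k\in[R-20\sigma,R)$ is first exceeded at a point $s_n$.

Make this $n$ the last step of the stage, and discard the provisional points after $s_n$. Choose $\varphi_k$ with $\varphi_k(\langle s_n,g_k\rangle)=\kappa_k$, which is possible because $\langle s_n,g_k\rangle>\epsilon l_k$. Equation (18) gives $\tau_N-\tau_n<3$. Thus every stage lasts at least five units of time, and $\tau_n\to\infty$.

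*Verification.* Every evaluation point $y$ before this $s_n$ has $\mathbf e_k$-coordinate zero, so $\langle y,g_k\rangle\le\epsilon l_k$.

Every later evaluation point $y$ has $\mathbf e_k$-coordinate $-\sigma_k\kappa_k$. The variation bounds give

$$\|y''\|\le R+(27+60+2)\sigma_k\le l_k+109\sigma_k.$$

The three terms account for the provisional stage, the actual stages from $k$ on, and the difference $s_j-u_j$. Therefore

$$\langle y,g_k\rangle\le\epsilon l_k+(109\epsilon-\theta/4)\sigma_k\le\epsilon l_k.$$

So the $k$th term of Equation (16) acts only at its designated point, and our sequence is the run for $\mathbb A$.

The provisional vectors $U_N$ tend to $U_\infty$ as $k\to\infty$. The Riemann–Lebesgue lemma gives $w_k\rightharpoonup0$, and hence $g_k\rightharpoonup0$. Since $l_k\ge0.92$, the sum in Equation (16) is locally finite. Thus $\mathbb A$ is $C^\infty$ and monotone, and $\mathbb A0=0$.

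Every solution has first component zero. However, $u_n'=e^{-i\tau_n}(U_\infty'+o(1))$, where $|U_\infty'|\ge0.94$, $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to0$. The cluster points of $u_n'$ therefore form a circle of positive radius. □

**Example 2.** *For either algorithm, there is a pseudomonotone, sequentially weakly continuous operator, uniformly continuous on bounded sets and with $\Gamma=\{0\}$, for which a positive run does not converge weakly.*

**Proof.** Let $\mathfrak m$ be the Cantor measure on $[0,1]$. It has no atoms, and its Fourier transform satisfies $|\hat{\mathfrak m}(\tau)|=\prod_{j\ge1}|\cos(\tau/3^j)|$. Hence $|\hat{\mathfrak m}(2\pi3^j)|=\delta>0$ is independent of $j\ge0$.

Let $\mathbb H=L^2(\mathfrak m;\mathbb C)$, $(\mathbb Bu)(\xi)=i\xi u(\xi)$ and $u_1=\mathbf 1$. Apply Lemma 4 to a countable dense set of densities in $L^1(\mathfrak m)$. This gives times $S_k\ge1$, with $S_{k+1}\ge S_k+1$, such that

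$$e^{-S_k\mathbb B}u\rightharpoonup0\qquad\forall u\in\mathbb H.\tag{19}$$

Fix $\theta'\in(\theta,1)$ and an injective compact linear operator $Q$ on $\mathbb H$ with $\|Q\|\le1$. We take

$$\mathbb Au=\psi(u)\mathbb Bu,\qquad\psi(u)=\|Qu\|\big(1+\chi(Qu)\big),$$

where $\chi:\mathbb H\to[0,\theta']$ is continuous away from $0$.

The factor $\psi$ is a continuous function of $Qu$. By compactness of $Q$, the operator $\mathbb A$ has both required continuity properties. Since $\mathbb B$ is skew and injective, and $\psi(u)>0$ for $u\ne0$, the operator $\mathbb A$ is pseudomonotone and $\Gamma=\{0\}$.

*Estimates valid for every $\chi$.* Put $\alpha_n=\lambda_n\psi(u_n)$ and $\beta_n=\lambda_n\psi(s_n)$. Then

$$s_n=(I-\alpha_n\mathbb B)u_n,\qquad z_n=(I-\beta_n\mathbb B+\alpha_n\beta_n\mathbb B^2)u_n.$$

If $0<\|u_n\|\le1$ and $0<\lambda_n\le\lambda_1$, then $\|Qs_n-Qu_n\|\le2\lambda_n\|Qu_n\|$. Consequently, uniformly in $\chi$,

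$$\frac{b_n}{a_n}=\left|1-\frac{1+\chi(Qs_n)}{1+\chi(Qu_n)}\right|+O(\lambda_1).\tag{20}$$

For sufficiently small $\lambda_1$, we get $b_n<a_n$. By induction and Equation (8), the run is positive and $\|u_n\|\le1$. The evaluation points are polynomials in $\xi$ of degrees $0,1,2,\dots$, so they are nonzero and distinct.

Call $n$ a *braking step* if $\chi(Qu_n)=0$ and $\chi(Qs_n)=\theta'$. For small $\lambda_1$, Equations (15) and (20) show that a braking step has $\lambda_{n+1}\le\lambda_n/2$.

Let $\tau_n=\sum_{j<n}\beta_j$ and $U_n=e^{\tau_n\mathbb B}u_n$. Since $\alpha_n\le2\lambda_n$ and $\beta_n\le3\lambda_n$,

$$\|U_{n+1}-U_n\|\le\tfrac12\beta_n^2+\alpha_n\beta_n\le4\lambda_n\beta_n.\tag{21}$$

If $\chi$ is Lipschitz, then $\tau_n\to\infty$. Indeed, $\inf\lambda_n>0$ by Lemma 7(iv). If $\sum\beta_n$ were finite, the bound $\|u_{n+1}-u_n\|\le2\beta_n\|u_n\|$ would give $u_n\to u\ne0$. Then $\liminf\beta_n>0$, a contradiction.

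*Construction of $\chi$.* Choose a decreasing positive sequence $\{\sigma_k\}$, with $\lambda_1=\sigma_1$ small enough for the estimates above, such that

$$4\sum_k\sigma_k(S_k+1)\le\delta/2.$$

Start with $\chi=0$. Round $k$ begins with step size at most $\sigma_k$. Run the algorithm until $\tau_n\ge S_k$ for the first time. Then perform braking steps until the step size is at most $\sigma_{k+1}$.

To create a braking step, modify $\chi$ first near $Qu_n$ and then near $Qs_n$. Use Lipschitz cutoffs in balls of radius at most $1/k$ that exclude the images of all earlier evaluation points. This preserves the earlier run, the range $[0,\theta']$, and Lipschitz continuity.

The braking steps of round $k$ take place between times $S_k$ and $S_k+9\sigma_k<S_k+1$. By Equation (21), $U_n\to U_\infty$ with $\|U_\infty-\mathbf 1\|\le\delta/2$.

The braking points of round $k$ equal $e^{-S_k\mathbb B}U_\infty+o(1)$, uniformly as $k\to\infty$. By Equation (19), their images under $Q$ tend to zero. Hence every nonzero point has a neighborhood on which $\chi$ is modified only finitely often. The limiting $\chi$, with $\chi(0)=0$, is continuous away from $0$ and generates the constructed run.

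At the first indices with $\tau_n\ge S_k$, we have $u_n\rightharpoonup0$. On the other hand, $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to0$, so there are indices $n_j$ with $\tau_{n_j}-2\pi3^j\to0$. Along them,

$$\liminf_j\Big|\int u_{n_j}\,d\mathfrak m\Big|\ge\delta/2.$$

Thus $\{u_n\}$ does not converge weakly. □

## 5. Conclusions

The difference of squares in Equation (3) measures the guaranteed progress of a subgradient extragradient step. For $L$-Lipschitz operators, the rule is certain to remain positive exactly when $\lambda_1L<1$. For solvable problems and $\varrho<1$, positivity implies convergence for continuous pseudomonotone operators in finite dimensions, and weak convergence for monotone operators that are uniformly continuous on bounded subsets of a Hilbert space. In both settings Algorithm 2 converges for every initial step size, using two operator evaluations and one projection onto $\mathbb E$ per iteration. Examples 1 and 2 settle the remaining entries of Table 1 in the negative. Convergence rates and the viscosity scheme of [1] are not treated here.
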